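\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\bigskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\inn}{inn}
\DeclareMathOperator{\el}{el}

\begin{document}

\title{\textbf{Lower bounds for finite representations of co-radiant set-valued mappings}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study how many elementary mappings are needed to represent an increasing co-radiant mapping $F:\R_+^n\rightrightarrows\R_+^m$ with closed normal values. If $F$ is generated by finitely many strictly positive input-output pairs, finitely many elementary mappings suffice exactly when $F$ is homothetic. Otherwise, relative accuracy $\eps$ requires a number of exact order $\eps^{-r}$, for an explicit integer $r$ between $1$ and $d=\min\{n,m-1\}$, and arbitrary homothetic mappings do no better. For finite unions of homothetic mappings on compact boxes of positive inputs and outputs, the exponents that occur in approximation by intersections of homothetic mappings are $0$ and the numbers in $[1,d]$. We also prove a bound independent of the dimensions: a mapping that is $\eps$-approximated by a union of $p$ and by an intersection of $q$ homothetic mappings is within $8\eps(pq)^3$ of a single one, on a logarithmic scale and for positive inputs and outputs.
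\end{abstract}

\section{Introduction}

This paper is concerned with the size of the representations of increasing co-radiant (ICR) set-valued mappings found by Jord\'an and Mart\'{\i}nez-Legaz \cite{JM}. Extending the single-valued theory \cite{MRS,Rubinov}, they proved that every upper semicontinuous ICR mapping $F:\R_+^n\rightrightarrows\R_+^m$ with nonempty compact normal values is an intersection of elementary mappings
\begin{equation}
\Delta_{\ell,k,c}(x):=\Bigl\{y\in\R_+^m:\max\bigl\{\max_j y_j,\langle\ell,y\rangle\bigr\}\le h_{k,c}(x)\Bigr\}. \label{Delta}
\end{equation}
Here $\ell\in\R_+^m\setminus\{0\}$, $k\in\R_+^n$, $c\ge0$, $\langle\ell,y\rangle:=\min_{j:\ell_j>0}\ell_jy_j$ and $h_{k,c}(x):=\max\{\max_ik_ix_i,c\}$. The first refinement one would hope for is a Minkowski--Weyl theorem, saying that a mapping generated by finitely many observed input-output pairs is a finite intersection. Such mappings are the free disposal hull technologies with nonincreasing returns to scale of efficiency analysis \cite{KV}. With one output the refinement holds, in the same way as for polyblocks \cite{Tuy}. We show that it fails with several outputs, and we determine by how much.

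The failure is not due to the particular choice (\ref{Delta}). Each $\Delta_{\ell,k,c}$ with $(k,c)\neq0$ is homothetic, that is, of the form $x\mapsto f(x)C$, with $f$ a single-valued ICR function and $C$ a fixed normal set. Our main lower bounds allow all homothetic mappings as building blocks. They therefore limit every representation by constraints of the form ``aggregate output is at most $f(x)$'', with a positively homogeneous increasing aggregator.

Two observations already show the phenomenon. If the input $1/2$ yields the outputs $(1,2)$ and the input $2$ yields $(4,2)$, the generated mapping is
\begin{equation*}
F(x)=[0,(1,2)]\cup[0,(2x,x)]\qquad\text{for }1/2<x<2.
\end{equation*}
The re-entrant corner $(1,x)$ changes its direction with $x$, and no homothetic constraint can follow it. In general, to a mapping generated by finitely many strictly positive observations we attach an integer $r\le d:=\min\{n,m-1\}$. The number of elementary mappings needed for relative accuracy $\eps$ has exact order $\eps^{-r}$, and so has the number of homothetic mappings (Theorem \ref{integer}). An exact finite representation exists if, and only if, the mapping is itself homothetic. For observations in general position this happens only when one of them makes all the others redundant (Corollary \ref{MW}).

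Two further results explain this rigidity. They concern ICR mappings with closed normal values that are nondegenerate in the sense of Definition \ref{defICR}, and they refer to strictly positive inputs and outputs. First, if such a mapping is $\eps$-approximated from inside by a union of $p$ homothetic mappings and from outside by an intersection of $q$ of them, then its logarithmic distance to a single homothetic mapping is at most $8\eps(pq)^3$, whatever $n$ and $m$ are (Theorem \ref{twosided}). The exponent $3$ cannot be replaced by a number smaller than $1$; we have not determined its best value. Second, a finite union of homothetic mappings is either homothetic or needs at least a constant times $1/\eps$ homothetic constraints (Theorem \ref{gap}). This is the only gap: on compact boxes the number needed is always $O(\eps^{-d})$, and every order $\eps^{-\alpha}$ with $1\le\alpha\le d$ occurs (Theorem \ref{spectrum}).

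We know of no earlier lower bounds for these representations. Finite outer approximations of co-radiant sets are constructed in \cite{GM}, with no bound on the number of pieces. Homothetic enlargements of technologies generated by data are constructed in \cite{Peyrache}; for homotheticity itself see \cite{FP,Shephard}. The closest quantitative results are those of \cite{GMQ}, where a smooth function is approximated by maxima of quadratic functions from a prescribed family. In our setting the family is infinite dimensional and no smoothness is assumed. After taking logarithms, the numbers we estimate are approximate versions of the Barvinok rank \cite{DSS} of a continuous kernel, in the min-plus and the max-plus sense. From this point of view, the case $\eps=0$ of Theorem \ref{twosided} is an analogue of Rosenlicht's theorem that an invertible regular function on a product of varieties splits as a product \cite{Rosenlicht}. We borrow the ideas of rectangle covers and fooling sets from communication complexity \cite{KN}.

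Section 2 translates the problem into one about real-valued functions. Section 3 proves the two general lower bounds. Finitely generated mappings are treated in Section 4, and the possible rates for finite unions in Section 5.

\bigskip

\textbf{Notations}

\bigskip

Vectors are ordered componentwise, $\R_{++}^n$ is the interior of $\R_+^n$, and $[0,b]:=\{y:0\le y\le b\}$. We write $\one$ for a vector of ones, $\mathbf{e}_i$ for the $i$-th unit vector and $\Vert\cdot\Vert$ for the maximum norm. Exponentials and logarithms of vectors are taken componentwise. The graph of $F$ is $gr(F)$; unions, intersections and inclusions of mappings are pointwise. By $a(\eps)\asymp b(\eps)$ we mean that $a(\eps)/b(\eps)$ lies between two positive constants for $0<\eps\le1$. These constants may depend on the mapping. Throughout, $d:=\min\{n,m-1\}$.

\section{Preliminaries}

A set $C\subset\R_+^m$ is normal if $[0,y]\subset C$ for every $y\in C$. A function $f:\R_+^n\to\R_+$ is ICR if it is increasing and $f(tx)\ge tf(x)$ for all $x$ and all $t\in(0,1]$.

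\begin{definition}
\label{defICR}A mapping $F:\R_+^n\rightrightarrows\R_+^m$ with nonempty graph is called

\begin{itemize}
\item[(i)] \textbf{ICR} \cite{JM}, if $F(x)\subset F(x')$ whenever $x\le x'$, and $tF(x)\subset F(tx)$ for all $x$ and all $t\in(0,1]$;

\item[(ii)] \textbf{proper}, if it is ICR, its values are closed and normal, and for every $x\in\R_{++}^n$ the set $F(x)$ has nonempty interior and differs from $\R_+^m$;

\item[(iii)] \textbf{homothetic}, if it is proper and there are an ICR function $f$ and a closed normal set $C$ such that $F(x)\cap\R_{++}^m=f(x)C\cap\R_{++}^m$ for every $x\in\R_{++}^n$.
\end{itemize}
\end{definition}

We will work with the logarithm of Shephard's output distance function \cite{Shephard}. For $z=(u,v)$ and $z'=(u',v')$ in $\R^n\times\R^m$ we put $u_0=u_0':=0$ and
\begin{equation}
\rho(z,z'):=\max_{0\le i\le n}(u_i'-u_i)+\max_{1\le j\le m}(v_j-v_j'). \label{rho}
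\end{equation}
Clearly $\rho(z,z'')\le\rho(z,z')+\rho(z',z'')$.

\begin{definition}
The \textbf{profile} of a proper mapping $F$ is
\begin{equation*}
\varphi_F(u,v):=\min\{t\in\R:e^{-t}e^{v}\in F(e^{u})\},\qquad(u,v)\in\R^n\times\R^m.
\end{equation*}
A function $\varphi:\R^n\times\R^m\to\R$ is \textbf{admissible} if $\varphi(z)-\varphi(z')\le\rho(z,z')$ for all $z,z'$. It is \textbf{separable} if it is the sum of a function of $u$ and a function of $v$.
\end{definition}

Properness guarantees that the minimum exists. Admissible functions are Lipschitz. One checks directly that $\varphi$ is admissible if, and only if, it is nonincreasing in $u$, nondecreasing in $v$, and
\begin{equation}
\varphi(u+t\one,v)\ge\varphi(u,v)-t,\qquad\varphi(u,v+t\one)=\varphi(u,v)+t\qquad(t\ge0). \label{adm}
\end{equation}
The profile of a finite union of proper mappings is the minimum of their profiles, that of a finite intersection is the maximum, and that of $e^{\eps}F$ is $\varphi_F-\eps$. An inclusion $F\subset G$ implies $\varphi_F\ge\varphi_G$, and the converse holds for the strictly positive parts of the graphs.

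\begin{proposition}
\label{profiles}The profiles of proper mappings are exactly the admissible functions. A proper mapping is homothetic if, and only if, its profile is separable.
\end{proposition}

\begin{proof}
For a profile, the two monotonicity properties and (\ref{adm}) follow at once from the definitions. Conversely, let $\varphi$ be admissible, put $S:=\{(e^u,e^v):\varphi(u,v)\le0\}$, and let $gr(F)$ be the closure of $S$. The set $S$ is invariant under increasing $x$ and under multiplication by $t\in(0,1]$. So is its closure, and hence $F$ is ICR. If $(x^s,y^s)\in S$ tends to $(x,y)$ and $0\le y'\le y$, then the points $(x^s,\min\{y^s,y'+\one/s\})$ belong to $S$ and tend to $(x,y')$. Thus the values are normal. By continuity of $\varphi$, the strictly positive part of $gr(F)$ is $S$. Therefore $F$ is proper and $\varphi_F=\varphi$.

The profile of $x\mapsto f(x)C$ is $-\log f(e^u)+\min\{t:e^{-t}e^v\in C\}$, which is separable. Conversely, let $\varphi_F(u,v)=\varphi_1(u)+\varphi_2(v)$. Put $f(e^u):=e^{-\varphi_1(u)}$ and $f:=0$ outside $\R_{++}^n$, and let $C$ be the closure of $\{e^v:\varphi_2(v)\le0\}$. Then $f$ is ICR, $C$ is normal, and $x\mapsto f(x)C$ has profile $\varphi_F$.
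\end{proof}

The mixed difference of a function $\varphi$ at $z=(u,v)$ and $z'=(u',v')$ is
\begin{equation*}
\square\varphi(z,z'):=\varphi(u,v)+\varphi(u',v')-\varphi(u,v')-\varphi(u',v).
\end{equation*}
It vanishes identically exactly when $\varphi$ is separable. By a \emph{window} we mean a nonempty set $W=U\times V$, where $U\subset\R^n$ and $V\subset\R^m$ are products of closed intervals, bounded or not.

\begin{definition}
Let $F$ be proper, $W$ a window and $\eps\ge0$.

\begin{itemize}
\item[(i)] The \textbf{defect} of $F$ on $W$ is $\delta_W(F):=\sup_{z,z'\in W}|\square\varphi_F(z,z')|$.

\item[(ii)] The \textbf{outer number} $\out_W(F,\eps)$ is the least $q$ for which there are separable admissible functions $\psi_1,\dots,\psi_q$ with $\varphi_F-\eps\le\max_s\psi_s\le\varphi_F$ on $W$.

\item[(iii)] The \textbf{inner number} $\inn_W(F,\eps)$ is the least $p$ for which there are separable admissible functions $\chi_1,\dots,\chi_p$ with $\varphi_F\le\min_\nu\chi_\nu\le\varphi_F+\eps$ on $W$.
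\end{itemize}

These numbers are $+\infty$ if no such functions exist. We omit $W$ when it is the whole space.
\end{definition}

Thus $\out(F,\eps)$ is the least number of homothetic mappings whose intersection lies between $F$ and $e^{\eps}F$ for strictly positive inputs and outputs. Similarly, $\inn(F,\eps)$ refers to unions lying between $e^{-\eps}F$ and $F$. A window restricts the inputs and the output rays on which the comparison is made.

The defect measures the distance to homotheticity. Indeed, for $(u',v')\in W$, the separable admissible function $\varphi_F(u,v')+\varphi_F(u',v)-\varphi_F(u',v')$ is within $\delta_W(F)$ of $\varphi_F$ on $W$, while no separable function is at uniform distance less than $\delta_W(F)/4$. In particular, both numbers equal $1$ when $\delta_W(F)=0$.

The next lemma is the fooling set argument (see \cite{KN}) in our setting.

\begin{lemma}
\label{fooling}If $Z\subset W$ is finite and $\square\varphi_F(z,z')>2\eps$ for all distinct $z,z'\in Z$, then $\out_W(F,\eps)\ge|Z|$.
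\end{lemma}

\begin{proof}
If a separable minorant $\psi$ of $\varphi_F$ on $W$ is within $\eps$ of $\varphi_F$ at both $z$ and $z'$, then $\square\varphi_F(z,z')=\square(\varphi_F-\psi)(z,z')\le2\eps$. Hence distinct points of $Z$ require distinct minorants.
\end{proof}

For comparison with our lower bounds we record a simple upper bound.

\begin{proposition}
\label{upper}For every compact window $W$ there is a constant $K$ such that $\out_W(F,\eps)\le K\eps^{-d}$ for all proper $F$ and all $\eps\in(0,1]$.
\end{proposition}

\begin{proof}
For fixed $u'$ and $v'$, the functions
\begin{equation*}
\varphi_F(u',v)-\max_{0\le i\le n}(u_i-u_i')\qquad\text{and}\qquad\varphi_F(u,v')+\min_j(v_j-v_j')
\end{equation*}
are separable admissible minorants of $\varphi_F$. Their errors at $(u,v)$ are at most $2\Vert u-u'\Vert$ and $2\min_t\Vert v-v'-t\one\Vert$, respectively. Letting $u'$ run through an $\eps/2$-net of $U$ gives $O(\eps^{-n})$ functions. Letting $v'$ run through an $\eps/2$-net of $V$ modulo $\R\one$ gives $O(\eps^{-(m-1)})$ functions.
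\end{proof}

The second family in this proof corresponds to the scalarizations by support functions used in \cite[Section 4]{JM}, with $\ell=e^{-v'}$.

\section{Unions and Intersections of Homothetic Mappings}

Both theorems of this section reduce to statements about a continuous function $\theta$ on the unit square. For a box $Q=[a,a']\times[b,b']\subset[0,1]^2$ we put
\begin{equation*}
\mu(Q):=\theta(a,b)+\theta(a',b')-\theta(a,b')-\theta(a',b).
\end{equation*}
This quantity is additive when a box is cut by a horizontal or vertical line. It vanishes on degenerate boxes, and it may have either sign.

In the following lemma the factors $A_s$ and $B_s$ are arbitrary sets, so the pieces of the cover may have any number of components.

\begin{lemma}
\label{cover}Let $\theta:[0,1]^2\to\R$ be continuous and $\eta\ge0$. Suppose that $[0,1]^2$ is the union of $R$ sets $A_s\times B_s$, and that $|\square\theta(z,z')|\le\eta$ whenever $z$ and $z'$ lie in the same one. Then $|\mu([0,1]^2)|\le R^3\eta$.
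\end{lemma}

\begin{proof}
We prove by induction on $N$ that $|\mu(Q)|\le N^3\eta$ for every box $Q=[a,a']\times[b,b']$ whose interior meets at most $N$ of the sets. If $N=0$, then $Q$ is degenerate. Suppose that the interior meets exactly $N\ge1$ of them. Replace these by their intersections with the interior, which are again products, and put
\begin{equation*}
a_s:=\inf A_s,\quad a_s':=\sup A_s,\quad b_s:=\inf B_s,\quad b_s':=\sup B_s.
\end{equation*}
For each $s$, the box $Q$ splits into the central box $[a_s,a_s']\times[b_s,b_s']$ and the four side boxes
\begin{equation*}
[a,a_s]\times[b,b'],\quad[a_s',a']\times[b,b'],\quad[a_s,a_s']\times[b,b_s],\quad[a_s,a_s']\times[b_s',b'].
\end{equation*}
By continuity, $|\mu|\le\eta$ for the central box.

The interior of the first side box meets only sets whose index $t$ satisfies $a_t<a_s$. If the indices are listed in nondecreasing order of $a_s$, the numbers of such $t$ are at most $0,1,\dots,N-1$, respectively. By the induction hypothesis, the sum over $s$ of $|\mu|$ for the first side boxes is at most
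\begin{equation*}
\eta\sum_{i=0}^{N-1}i^3=\frac{\eta}{4}N^2(N-1)^2.
\end{equation*}
The same bound holds for each of the other three sides, with its own ordering of the indices. Averaging the $N$ decompositions of $Q$, we obtain
\begin{equation*}
|\mu(Q)|\le\eta+\eta N(N-1)^2\le N^3\eta,
\end{equation*}
which completes the induction.
\end{proof}

Our first main result says that the inner and outer numbers cannot both be small unless the mapping is nearly homothetic.

\begin{theorem}
\label{twosided}Let $F$ be proper, $W$ a window and $\eps\ge0$. If $p:=\inn_W(F,\eps)$ and $q:=\out_W(F,\eps)$ are finite, then
\begin{equation*}
\delta_W(F)\le8\eps(pq)^3.
\end{equation*}
\end{theorem}

\begin{proof}
Take $\chi_1,\dots,\chi_p$ and $\psi_1,\dots,\psi_q$ as in the definitions. For each pair $(\nu,s)$, the function $\gamma:=\chi_\nu-\psi_s$ is separable and nonnegative on $W=U\times V$. The sets $Z_{\nu s}:=\{z\in W:\gamma(z)\le2\eps\}$ cover $W$. Let $A_{\nu s}\subset U$ and $B_{\nu s}\subset V$ be the projections of $Z_{\nu s}$.

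Given $(u,v)\in A_{\nu s}\times B_{\nu s}$, choose points $(u,v')$ and $(u',v)$ in $Z_{\nu s}$. Then
\begin{equation*}
\gamma(u,v)\le\gamma(u,v)+\gamma(u',v')=\gamma(u,v')+\gamma(u',v)\le4\eps.
\end{equation*}
Since $\psi_s\le\varphi_F\le\chi_\nu$, we get $0\le\varphi_F-\psi_s\le4\eps$ on $A_{\nu s}\times B_{\nu s}$. Hence $|\square\varphi_F|\le8\eps$ on this product.

Now let $z=(u,v)$ and $z'=(u',v')$ be any two points of $W$, and put
\begin{equation}
\theta(a,b):=\varphi_F\bigl(u+a(u'-u),\,v+b(v'-v)\bigr),\qquad(a,b)\in[0,1]^2. \label{theta}
\end{equation}
The preimages of the $pq$ products above are products covering the square, and $\mu([0,1]^2)=\square\varphi_F(z,z')$. Lemma \ref{cover} with $\eta=8\eps$ gives the result.
\end{proof}

\begin{corollary}
\label{rigid}A mapping that is both a finite union and a finite intersection of homothetic mappings is homothetic.
\end{corollary}

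\begin{proof}
Apply Theorem \ref{twosided} with $\eps=0$, and then Proposition \ref{profiles}.
\end{proof}

The next example shows that the exponent $3$ in Theorem \ref{twosided} cannot be replaced by one smaller than $1$, whatever the constant.

\begin{proposition}
\label{balanced}For $n=1$ and $m=2$ there is a proper mapping $F$ with $\delta(F)\ge1/8$ such that both $\inn(F,\eps)$ and $\out(F,\eps)$ are $O(\eps^{-1/2})$ as $\eps\to0$.
\end{proposition}

\begin{proof}
Put $w:=v_1-v_2$, and let $a$ and $b$ be the points of $[0,1]$ nearest to $u$ and $w$, respectively. Define
\begin{align*}
\varphi&:=v_2+\max\{0,\tfrac w2,w-\tfrac12\}-\tfrac u2+\tfrac18ab,\\
\chi_t&:=\varphi+\tfrac1{16}(a-b-t)^2\qquad(-1\le t\le1),\\
\psi_t&:=\varphi-\tfrac1{16}(a+b-t)^2\qquad(0\le t\le2).
\end{align*}
In each of these functions, the part depending on $(a,b)$ has partial derivatives of absolute value at most $1/4$. Thus each is the sum of $v_2$ and a function of $(u,w)$ whose slopes lie in $[-1,0]$ with respect to $u$ and in $[0,1]$ with respect to $w$. So they are all admissible. The terms in $ab$ cancel in $\chi_t$ and $\psi_t$, which are therefore separable. Take $F$ with profile $\varphi$, and let $t$ run through grids of mesh at most $\sqrt\eps$. The term $ab/8$ gives $\delta(F)\ge1/8$.
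\end{proof}

When the inner description is exact, the lower bound improves to $1/\eps$. Section 4 will show that this order is best possible.

\begin{theorem}
\label{gap}Let the proper mapping $F$ be a finite or countable union of homothetic mappings, and let $W$ be a window with $\delta_W(F)>0$. Then there is $K>0$ such that $\out_W(F,\eps)\ge K/\eps$ for every $\eps>0$.
\end{theorem}

\begin{proof}
Let $\chi_\nu$ be the profiles of the members of the union. Then $\varphi_F=\min_\nu\chi_\nu$. The minimum is attained, because the point $e^{-\varphi_F(u,v)}e^v$ of $F(e^u)$ belongs to the value of some member. Choose $z,z'\in W$ with $\square\varphi_F(z,z')\ne0$, and define $\theta$ by (\ref{theta}). We regard all other functions on $W$ as functions on the square in the same way.

\emph{Step 1: localization.} Call a point of the square regular if $\theta$ is separable on some box that is a neighborhood of the point relative to the square. Let $Z$ be the closed set of the remaining points. Then
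\begin{equation}
\mu(Q)=0\quad\text{for every box $Q$ whose interior misses $Z$}. \label{null}
\end{equation}
Indeed, a box contained in the interior of $Q$ can be cut into finitely many boxes on which $\theta$ is separable, and (\ref{null}) follows by additivity and continuity. In particular $Z\ne\emptyset$.

The closed sets $\{\theta=\chi_\nu\}$ cover $Z$. By Baire's theorem there are an index $\nu$ and a box $Q_0$, which is a relative neighborhood of a point of $Z$, such that $\theta=\chi_\nu$ on $Z\cap Q_0$. As that point is not regular, some box $Q\subset Q_0$ has $\mu(Q)\ne0$. Reversing the first coordinate if necessary, we assume that $\mu(Q)>0$. We subtract $\chi_\nu$ from all functions under consideration, which does not change $\mu$. Now
\begin{equation*}
\theta\le0\ \text{ on }Q,\qquad\theta=0\ \text{ on }Z\cap Q.
\end{equation*}
None of these choices depends on $\eps$.

\emph{Step 2: two corners for each minorant.} Let $\psi_1,\dots,\psi_q$ be continuous separable functions with $\theta-\eps\le\max_s\psi_s\le\theta$. The compact sets $Z_s:=\{z\in Z\cap Q:\psi_s(z)\ge-\eps\}$ cover $Z\cap Q$; we discard the empty ones. Let $A_s$ and $B_s$ be the projections of $Z_s$. For $(a,b)\in A_s\times B_s$, choose $(a,b')$ and $(a',b)$ in $Z_s$. Then
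\begin{equation*}
\theta(a,b)\ge\theta(a,b)+\theta(a',b')\ge\psi_s(a,b)+\psi_s(a',b')=\psi_s(a,b')+\psi_s(a',b)\ge-2\eps.
\end{equation*}
In particular, $\theta\ge-2\eps$ at the points
\begin{equation*}
z_s^-:=(\min A_s,\max B_s)\qquad\text{and}\qquad z_s^+:=(\max A_s,\min B_s).
\end{equation*}

\emph{Step 3: summation.} Write $(a,b)\preceq(a',b')$ if $a\le a'$ and $b\ge b'$. The horizontal and vertical lines through the points $z_s^{\pm}$ cut $Q$ into nondegenerate cells. Mark a cell if there are indices $s$ and $t$ such that $z_s^-\preceq z\preceq z_t^+$ for all its points $z$. A cell whose interior meets $Z_s$ is marked, with $t=s$. Hence, by (\ref{null}), $\mu(Q)$ is the sum of $\mu$ over the marked cells. Collecting the terms at each node $z$ of the grid, we obtain
\begin{equation}
\mu(Q)=\sum_z\omega(z)\theta(z). \label{nodes}
\end{equation}
Here $\omega(z)$ is the number of marked cells among the northeast and southwest cells at $z$, minus the number among the northwest and southeast cells.

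If the northwest and southeast cells are both marked, then all four cells are, and $\omega(z)=0$. So if $\omega(z)<0$, exactly one of the four cells is marked, it is the southeast or the northwest one, and $\omega(z)=-1$. Suppose it is the southeast one, and let $z_s^-\preceq z$. If $z_s^-$ were strictly to the left of $z$, the southwest cell would be marked. If it were strictly above $z$, the northeast cell would be marked. Thus $z=z_s^-$. Symmetrically, if the marked cell is the northwest one, then $z=z_t^+$ for some $t$.

Since $\theta\le0$, at most $2q$ terms in (\ref{nodes}) are positive, and by Step 2 each of them is at most $2\eps$. Therefore $q\ge\mu(Q)/(4\eps)$.
\end{proof}

\section{Representations of Finitely Generated ICR Mappings}

An \emph{observation} is a pair $(a,b)\in\R_{++}^n\times\R_{++}^m$. The smallest ICR mapping with nonempty normal values whose graph contains it is the homothetic mapping
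\begin{equation*}
P_{a,b}(x):=\min\Bigl\{1,\min_i\frac{x_i}{a_i}\Bigr\}\,[0,b].
\end{equation*}
We call $F$ \emph{finitely generated} if $F=\bigcup_{\nu=1}^NP_{a^\nu,b^\nu}$ for some $N\ge1$ observations. Such a mapping is upper semicontinuous and has nonempty compact normal values, so the representation theorem of \cite{JM} applies to it. Its graph is closed, and the strictly positive points are dense in it. We denote by $\el(F,\eps)$ the least number of mappings (\ref{Delta}) whose intersection $G$ satisfies
\begin{equation*}
F(x)\subset G(x)\subset e^{\eps}F(x)\qquad\forall x\in\R_+^n.
\end{equation*}
An elementary mapping containing $F$ has $(k,c)\ne0$ and is homothetic. Hence $\out(F,\eps)\le\el(F,\eps)$.

Put $z^\nu=(u^\nu,v^\nu):=(\log a^\nu,\log b^\nu)$, $u_0^\nu:=0$ and $w_{ij}^\nu:=u_i^\nu-v_j^\nu$. Then
\begin{equation}
\varphi_F(z)=\min_\nu\rho(z,z^\nu)=\min_\nu\ \max_{0\le i\le n,\ 1\le j\le m}\,(v_j-u_i+w_{ij}^\nu). \label{fg}
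\end{equation}
We say that $\nu$ is \emph{active} at $z$ if it attains this minimum.

\begin{definition}
The \textbf{contact graph} $\Gamma(z)$ is the bipartite graph with input vertices $0,\dots,n$ and output vertices $1,\dots,m$, in which $i$ and $j$ are joined if $v_j-u_i+w_{ij}^\nu=\varphi_F(z)$ for some $\nu$ active at $z$. We define $r(F)$ by letting $r(F)+1$ be the largest number of connected components, not counting isolated vertices, of a contact graph.
\end{definition}

The edges supplied by one active index form a nonempty complete bipartite graph, whose sides are the sets of maximizers of the two maxima in $\rho(z,z^\nu)$. Consequently
\begin{equation}
0\le r(F)\le\min\{d,N-1\}. \label{rbound}
\end{equation}
The following theorem shows in particular that $r(F)$ does not depend on the list of observations used to generate $F$.

\begin{theorem}
\label{integer}If $F$ is finitely generated, then
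\begin{equation*}
\el(F,\eps)\asymp\out(F,\eps)\asymp\eps^{-r(F)}.
\end{equation*}
If $r(F)=0$, then $\el(F,0)$ is finite.
\end{theorem}

\begin{proof}
Write $r:=r(F)$ and $\varphi:=\varphi_F$. We now let $u_0$ vary too, and use (\ref{rho}) and (\ref{fg}) on $\R^{n+1}\times\R^m$. Adding $t$ to all of $u_0,\dots,u_n$ subtracts $t$ from $\varphi$ and leaves the contact graph unchanged. So this extension creates no new contact graphs, and normalizing points to $u_0=0$ does not alter mixed differences.

\emph{Lower bound.} Let $\Gamma(z)$ have the nontrivial components $\Gamma_0,\dots,\Gamma_r$. For $t=(t_0,\dots,t_r)$, let $z(t)=(u(t),v(t))$ be obtained from $z$ by adding $t_l$ to every coordinate whose vertex lies in $\Gamma_l$. There is $\tau>0$ such that, for $\Vert t\Vert,\Vert t'\Vert\le\tau$, an index that does not attain a maximum or the minimum in (\ref{fg}) at $z$ does not attain it at $(u(t),v(t'))$ either. The edges of each active $\nu$ lie in a single component, and every component contains the edges of some active $\nu$. Hence
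\begin{equation*}
\varphi(u(t),v(t'))=\varphi(z)+\min_l(t_l'-t_l).
\end{equation*}
If $t_0=t_0'=0$, it follows that
\begin{equation*}
\square\varphi(z(t),z(t'))=\max_l(t_l-t_l')-\min_l(t_l-t_l')\ge\Vert t-t'\Vert.
\end{equation*}
Let $t_1,\dots,t_r$ run through the multiples of $3\eps$ in $[0,\tau]$. Lemma \ref{fooling} gives $\out(F,\eps)\ge(\tau/(3\eps))^r$.

\emph{Upper bound.} We use extended points $\zeta=(u^*,v^*)$, with $u_i^*\in(-\infty,+\infty]$ and $v_j^*\in[-\infty,+\infty)$. Formula (\ref{fg}) extends $\varphi$ to them continuously, with values in $[-\infty,+\infty)$. If $\varphi(\zeta)=0$, the sets $I$ and $J$ of indices of the finite coordinates of $u^*$ and $v^*$ are nonempty. In this case we put
\begin{equation*}
\psi_\zeta(z):=-\rho(\zeta,z)=\min_{i\in I}(u_i^*-u_i)+\min_{j\in J}(v_j-v_j^*).
\end{equation*}
Since $0\le\rho(\zeta,z^\nu)\le\rho(\zeta,z)+\rho(z,z^\nu)$ for all $\nu$, we have $\psi_\zeta\le\varphi$. The graph $\Gamma(\zeta)$ is defined as before. It does not change if the infinite coordinates are replaced by finite ones of the same sign and of large absolute value, so it has at most $r+1$ nontrivial components.

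Let $\Sigma$ be the set of those $\zeta$ for which $\varphi(\zeta)=0$, $\min_iu_i^*=0$, and no vertex of $I$ or $J$ is isolated in $\Gamma(\zeta)$. We claim that
\begin{equation}
\varphi(z)=\max_{\zeta\in\Sigma}\psi_\zeta(z)\qquad\text{for every finite }z. \label{support}
\end{equation}
Both sides increase by $t$ when $t\one$ is added to $v$, so we may assume that $\varphi(z)=0$. Go through the coordinates of $z$ one at a time, increasing each $u_i$ and decreasing each $v_j$ as far as possible, perhaps to infinity, while keeping $\varphi=0$. Let $\zeta$ be the resulting point. By monotonicity, any further move of a finite coordinate of $\zeta$ makes $\varphi$ negative. Its vertex is therefore not isolated, since a small move of an isolated coordinate does not change $\varphi$. Moreover $\psi_\zeta(z)\ge0$. Adding a common constant to all coordinates of $\zeta$ changes none of $\varphi(\zeta)$, $\Gamma(\zeta)$ and $\psi_\zeta$, so we can arrange that $\zeta\in\Sigma$. This proves (\ref{support}).

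Fix $I$ and $J$, and view the corresponding part of $\Sigma$ as a subset of $\R^I\times\R^J$. Let $\zeta$ belong to it, with $u_{i'}^*=0$. An edge $ij$ supplied by $\nu$ gives
\begin{equation*}
v_j^*-u_i^*+w_{ij}^\nu=0\ge v_j^*+w_{i'j}^\nu.
\end{equation*}
Thus $0\le u_i^*\le w_{ij}^\nu-w_{i'j}^\nu$ and $v_j^*=u_i^*-w_{ij}^\nu$. Every vertex of $I$ and $J$ lies on an edge, so this part of $\Sigma$ is bounded. The edge equations leave one degree of freedom for each component, and the equation $u_{i'}^*=0$ removes one. Only finitely many such systems can occur. Hence each part of $\Sigma$ is a bounded subset of a finite union of affine spaces of dimension at most $r$.

Choose an $\eps/2$-net inside each part, with $O(\eps^{-r})$ points, and let $\Sigma_\eps$ be the union of these nets. Within a part we have $|\psi_\zeta-\psi_{\zeta'}|\le2\Vert\zeta-\zeta'\Vert$, so
\begin{equation}
\varphi-\eps\le\max_{\zeta\in\Sigma_\eps}\psi_\zeta\le\varphi. \label{net}
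\end{equation}
If $r=0$, then $\Sigma$ is finite, and (\ref{net}) also holds for $\eps=0$ with $\Sigma_0:=\Sigma$.

\emph{Passage to elementary mappings.} We return to $u_0=0$. For $\zeta\in\Sigma_\eps$ put $c:=e^{-u_0^*}$ and $k_i:=e^{-u_i^*}$, with $e^{-\infty}=0$. Put $\ell_j:=e^{-v_j^*}$ for $j\in J$ and $\ell_j:=0$ otherwise. For strictly positive $(x,y)$, the inequality $\psi_\zeta(\log x,\log y)\le0$ reads
\begin{equation}
\langle\ell,y\rangle\le h_{k,c}(x). \label{constraint}
\end{equation}
By (\ref{net}) and density, (\ref{constraint}) holds on $gr(F)$. On $gr(F)$ the quantity $\max_jy_j$ is at most a constant times $\min\{1,\min_ix_i\}$. As $(k,c)\ne0$, there is $T>0$ with $\max_jy_j\le Th_{k,c}(x)$ on $gr(F)$. So $\Delta_{T\ell,Tk,Tc}$ contains $F$, and all points of its graph satisfy (\ref{constraint}).

Let $G\supset F$ be the intersection of these $|\Sigma_\eps|$ elementary mappings. By (\ref{net}), the strictly positive points of $gr(G)$ lie in the closed set $gr(e^\eps F)$. If $y\in G(x)$ and $y\ne0$, then all the numbers $h_{k,c}(x)$ involved are positive. For $0<t<1$ the point $(x,ty)$ then satisfies the inequalities defining $G$ strictly, so it is a limit of strictly positive points of $gr(G)$. Letting $t\to1$ gives $y\in e^\eps F(x)$. Since also $0\in F(x)$, we conclude that $G\subset e^\eps F$.
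\end{proof}

All the exponents allowed by (\ref{rbound}) occur. In particular, $d+1$ observations already attain the order of Proposition \ref{upper}, which is the worst one for all proper mappings.

\begin{proposition}
\label{examples}For every integer $r$ with $0\le r\le d$ there is a mapping $F$ generated by $r+1$ observations with $r(F)=r$. It satisfies $\out_W(F,\eps)\asymp\eps^{-r}$ for $W=[-1,1]^{n+m}$.
\end{proposition}

\begin{proof}
Take $z^\nu:=(\mathbf{e}_\nu,\,2\cdot\one-\mathbf{e}_{\nu+1})$ for $1\le\nu\le r$, and $z^{r+1}:=(-\one,\,\one-\mathbf{e}_1)$. Then $\rho(0,z^\nu)=0$ for every $\nu$, and $\Gamma(0)$ consists of the $r+1$ disjoint edges joining the input vertex $i$ to the output vertex $i+1$, for $0\le i\le r$. With (\ref{rbound}) this gives $r(F)=r$. The points used for the lower bound in Theorem \ref{integer} can be taken near $0$, hence in $W$.
\end{proof}

We can now say exactly when the Minkowski--Weyl property holds.

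\begin{corollary}
\label{MW}For a finitely generated mapping $F$, the following statements are equivalent:

\begin{itemize}
\item[(i)] $F$ is a finite intersection of mappings $\Delta_{\ell,k,c}$.

\item[(ii)] $F$ is a finite intersection of homothetic mappings.

\item[(iii)] $F$ is homothetic.

\item[(iv)] $r(F)=0$.
\end{itemize}

If the vectors $a^\nu$ are pairwise distinct and no two of the vectors $b^\nu$ are proportional, these statements hold if, and only if, $F=P_{a^\nu,b^\nu}$ for some $\nu$.
\end{corollary}

\begin{proof}
Clearly (i) implies (ii), and (ii) implies (iii) by Corollary \ref{rigid}. If (iii) holds, then $\out(F,\eps)=1$ for all $\eps$, so Theorem \ref{integer} gives (iv). The same theorem shows that (iv) implies (i).

In the last assertion only the ``only if'' part needs proof. If $\rho(z^\nu,z^{\nu'})\le0$ for some $\nu'\ne\nu$, then $P_{a^\nu,b^\nu}\subset P_{a^{\nu'},b^{\nu'}}$ and we discard the observation $\nu$. When no more can be discarded, $\varphi_F=\rho(\cdot,z^\nu)$ near $z^\nu$ for each remaining $\nu$. Let $\nu$ and $\nu'$ remain, and put $\bar z:=(u^\nu,v^{\nu'})$. Since $\varphi_F$ is separable, $\varphi_F(z)=\varphi_F(\bar z)+\rho(z,\bar z)$ near $\bar z$. For an index $\lambda$ active at $\bar z$ we thus have
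\begin{equation*}
\rho(z,z^\lambda)\ge\rho(\bar z,z^\lambda)+\rho(z,\bar z)\qquad\text{near }\bar z,
\end{equation*}
and this remains true when $u_0$ is allowed to vary. Decreasing a single $u_i$ slightly shows that every $i\in\{0,\dots,n\}$ maximizes $u_i^\lambda-u_i^\nu$, so $a^\lambda=a^\nu$. Increasing a single $v_j$ slightly shows that every $j$ maximizes $v_j^{\nu'}-v_j^\lambda$, so $b^\lambda$ is proportional to $b^{\nu'}$. Hence $\nu=\lambda=\nu'$.
\end{proof}

If only observations and elementary mappings are used as building blocks, Theorem \ref{twosided} has a linear version, at the price of a factor depending on $n$.

\begin{proposition}
Let $F$ be proper, let $G$ be generated by $N$ observations, and let $H$ be the intersection of $M\ge1$ mappings (\ref{Delta}) with $(k,c)\ne0$. If $\varphi_H\le\varphi_F\le\varphi_G\le\varphi_H+\eps$ on a window $W$, then
\begin{equation*}
\delta_W(F)\le7n(N+M)\eps.
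\end{equation*}
\end{proposition}

\begin{proof}
Join two points of $U$ by at most $n$ segments in $U$ parallel to the axes. Along such a segment, the profile of each of the $N+M$ building blocks is piecewise affine, with slopes $0$ or $-1$ and at most one breakpoint, whose position does not depend on $v$. The breakpoints cut the path into at most $n(N+M+1)$ pieces.

Parametrize one piece by $t\in[0,L]$, with $L>0$, in the direction in which the coordinate increases. On it $\varphi_H(t,v)$ is convex in $t$, while $\varphi_G(t,v)$ is concave with slopes $0$ or $-1$. Put $g(v):=\varphi_G(0,v)-\varphi_G(L,v)\in[0,L]$. At $t=L-g(v)$, the function $\varphi_G$ exceeds its chord by $g(v)(L-g(v))/L$. The convex minorant $\varphi_H$ lies below this chord, so
\begin{equation*}
g(v)(L-g(v))\le\eps L\qquad\forall v\in V.
\end{equation*}
If $L\le4\eps$, the oscillation of $g$ is at most $4\eps$. If $L>4\eps$, then $g$ omits the value $L/2$. As $V$ is connected, either $g\le2\eps$ throughout or $L-g\le2\eps$ throughout. In all cases the piece contributes at most $4\eps$ to $|\square\varphi_G|$. Since $0\le\varphi_G-\varphi_F\le\eps$, we get
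\begin{equation*}
\delta_W(F)\le4n(N+M+1)\eps+2\eps\le7n(N+M)\eps,
\end{equation*}
as required.
\end{proof}

The dependence on $N+M$ is sharp. For the mapping of Proposition \ref{examples} with $r=1$, which has positive defect, one can take $G=F$, $N=2$ and $M=O(1/\eps)$.

\section{The Possible Rates for Finite Unions of Homothetic Mappings}

The exponent in Theorem \ref{integer} is an integer because the profile is piecewise affine. For general finite unions we obtain other exponents from a Lipschitz map whose image is a self-similar tree. The construction follows the idea of Kaufman's singular map \cite{Kaufman}.

\begin{lemma}
\label{tree}Let $1<\alpha<d$. There are a Lipschitz map $T:\R^d\to[-1,1]^d$ and constants $K_1,K_2>0$ such that, for $0<\eps\le1$, the set $T([-1,1]^d)$ contains at least $K_1\eps^{-\alpha}$ points at mutual distances greater than $\eps$, and $T(\R^d)$ can be covered by at most $K_2\eps^{-\alpha}$ balls of radius $\eps$.
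\end{lemma}

\begin{proof}
Put $\lambda:=2^{-d/\alpha}$, so that $2^{-d}<\lambda<1/2$. For a word $\xi=(\xi_1,\dots,\xi_j)$ of length $j\ge0$ with letters in $\{-1,1\}^d$, let
\begin{equation*}
p_\xi:=\frac12\sum_{i=1}^j\lambda^{i-1}\xi_i,
\end{equation*}
and let $Q_\xi$ be the closed ball (a cube) with center $p_\xi$ and radius $\lambda^j$. For $j\ge1$, let $\xi^-$ be $\xi$ without its last letter, and let $Q_\xi'$ be the ball with center $p_\xi$ and radius $\lambda^{j-1}/2$. The $2^d$ cubes $Q_\xi'$ with a given $\xi^-$ tile $Q_{\xi^-}$. Let $\beta_\xi$ be the continuous function equal to $1$ on $Q_\xi$, equal to $0$ outside $Q_\xi'$, and affine in $\Vert u-p_\xi\Vert$ in between. Define
\begin{equation*}
T(u):=\sum_{\xi\ne\emptyset}\beta_\xi(u)(p_\xi-p_{\xi^-}).
\end{equation*}

At each point at most one term of length $j$ is nonzero, and its norm is at most $\lambda^{j-1}/2$. So the series converges uniformly and $\Vert T\Vert\le1$. Each term is Lipschitz with constant $1/(1-2\lambda)$, and its derivative vanishes almost everywhere outside the shell $int(Q_\xi')\setminus Q_\xi$. These shells are pairwise disjoint. Hence the partial sums, and $T$ itself, are Lipschitz with the same constant.

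On the boundary of $Q_\xi$ we have $T=p_\xi$. The $2^{dj}=(\lambda^j)^{-\alpha}$ points $p_\xi$ with $\xi$ of length $j$ are at mutual distances greater than $2\lambda^j$. This gives the first assertion.

Moreover, $T$ vanishes outside $[-1,1]^d$, maps $Q_\xi'\setminus Q_\xi$ into the segment $[p_{\xi^-},p_\xi]$, and maps $Q_\xi$ into itself. So $T(\R^d)$ is covered by the cubes $Q_\xi$ with $\xi$ of length $j$ and the segments with $\xi$ of length at most $j$. The number of balls of radius $\lambda^j$ needed for these sets is
\begin{equation*}
2^{dj}+O\Bigl(\sum_{i=1}^j2^{di}\lambda^{i-j}\Bigr)=O(2^{dj}),
\end{equation*}
because $2^d\lambda>1$. This gives the second assertion.
\end{proof}

Our last theorem determines the set of possible exponents.

\begin{theorem}
\label{spectrum}Let $m\ge2$.

\begin{itemize}
\item[(i)] Let $F$ be a finite union of homothetic mappings and $W$ a compact window. Then either $\out_W(F,\eps)=1$ for all $\eps\ge0$, or there are $K_1,K_2>0$ such that
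\begin{equation*}
K_1\eps^{-1}\le\out_W(F,\eps)\le K_2\eps^{-d}\qquad(0<\eps\le1).
\end{equation*}

\item[(ii)] For every real $\alpha\in[1,d]$ there is a union $F$ of at most $d+1$ homothetic mappings with compact values such that, for $W=[-1,1]^{n+m}$,
\begin{equation*}
\out_W(F,\eps)\asymp\out(F,\eps)\asymp\eps^{-\alpha}.
\end{equation*}
\end{itemize}
\end{theorem}

\begin{proof}
(i) The first alternative holds if $\delta_W(F)=0$. Otherwise apply Theorem \ref{gap} and Proposition \ref{upper}.

(ii) For $\alpha=1$ and $\alpha=d$, use Proposition \ref{examples} and Theorem \ref{integer}. Let $1<\alpha<d$, and take $T$ from Lemma \ref{tree}, with a Lipschitz constant $\Lambda\ge1$. For $u\in\R^n$ put
\begin{equation*}
\pi(u)=(\pi_0(u),\dots,\pi_d(u)):=\Bigl(0,\frac{T(u_1,\dots,u_d)}{2n\Lambda}\Bigr),\qquad s(u):=\frac1{2n}\sum_{i=1}^nu_i.
\end{equation*}
For $0\le j\le d$ define
\begin{equation*}
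A_j(u):=-s(u)-\pi_j(u),\qquad B_j(v):=\max\bigl\{v_{j+1},\max_lv_l-2\bigr\}.
\end{equation*}
The slopes of $A_j$ in each coordinate lie in $[-1/n,0]$, so $A_j+B_j$ is admissible. By the proof of Proposition \ref{profiles}, it is the profile of a homothetic mapping $x\mapsto f_j(x)C_j$, where $C_j$ is a compact box. Let $F$ be the union of these $d+1$ mappings. Then $\varphi_F=\min_j(A_j+B_j)$.

For $p\in\R^{d+1}$, the function
\begin{equation*}
\psi_p(u,v):=\min_j\bigl(A_j(u)+p_j\bigr)+\min_j\bigl(B_j(v)-p_j\bigr)
\end{equation*}
is separable and admissible, and
\begin{equation*}
0\le\varphi_F(u,v)-\psi_p(u,v)\le\max_j\bigl(A_j(u)+p_j\bigr)-\min_j\bigl(A_j(u)+p_j\bigr)\le2\Vert p-\pi(u)\Vert.
\end{equation*}
Letting $p$ run through an $\eps/2$-net of $\pi(\R^n)$, we obtain $\out(F,\eps)=O(\eps^{-\alpha})$ from Lemma \ref{tree}.

For $u\in[-1,1]^n$, let $v(u)\in[-1,1]^m$ be $\pi(u)$ followed by zeros. Then $B_j(v(u))=\pi_j(u)$, and so
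\begin{equation*}
\varphi_F(u,v(u'))=-s(u)+\min_j\bigl(\pi_j(u')-\pi_j(u)\bigr).
\end{equation*}
Since $\pi_0=0$, this yields
\begin{equation*}
\square\varphi_F\bigl((u,v(u)),(u',v(u'))\bigr)\ge\Vert\pi(u)-\pi(u')\Vert.
\end{equation*}
By Lemmas \ref{fooling} and \ref{tree}, $\out_W(F,\eps)$ is at least a positive constant times $\eps^{-\alpha}$. As $\out_W(F,\eps)\le\out(F,\eps)$, both numbers have this order.
\end{proof}

\end{document}
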